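# The Laplacian Representation Emerges at the Cover Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian representation encodes the states of a reinforcement learning environment through the smallest eigenvectors of its graph Laplacian. Recent objectives single out the eigensystem of the graph formed by the agent's data, but they do not say when that graph can be trusted. We prove that, in finite reversible environments, the answer is the cover time, with leading constant one. Suppose an agent walks until it has seen every state, and then continues for a fraction $\delta$ of that time plus a constant multiple of the hitting time. With high probability, its empirical Laplacian is then a spectral approximation of the true one, within a factor that depends only on $\delta$. When the hitting time is negligible compared with the cover time, this threshold is sharp for every estimator. If the spectrum is also sufficiently spread out, the smallest eigenvectors and eigenvalues are recovered there with vanishing error. We also give an environment-independent stopping rule and an exact learning curve for grid environments.

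## 1 Introduction

A reinforcement learning agent knows its environment only through the transitions it experiences. Any representation of states that it uses to explore or to plan has to be built from them.

The *Laplacian representation* (Mahadevan & Maggioni, 2007) assigns to each state its entries in the smallest eigenvectors of the graph Laplacian. The eigenvectors define options for exploration (Machado et al., 2017; Jinnai et al., 2019). Together with the eigenvalues, they give the commute times used for reward shaping (Wang et al., 2023). Their estimation error also enters bounds on value approximation (Giorgi et al., 2026).

Wu et al. (2019) and Wang et al. (2021) showed how to learn this representation by stochastic optimization. Gomez et al. (2024) observed that those objectives cannot be tuned without knowing the solution. They introduced the augmented Lagrangian Laplacian objective (ALLO), whose stable equilibrium is the ordered eigensystem, with the aim of making the representation reliable in unknown environments.

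A second obstacle remains. Trained on a stored trajectory, even a perfect optimizer returns **the eigensystem of the data**, which may differ from that of the environment. The representation is supposed to help exploration, yet **learning it requires exploration**. How much?

Hsu et al. (2019) estimate a single spectral quantity, the gap $\gamma$, to a constant factor from $\tilde O(1/(\gamma\rho_{\min}))$ steps, where $\rho_{\min}$ is the smallest stationary probability. On a square grid with $n$ states this is $\tilde O(n^2)$, whereas the cover time has order $n\log^2 n$. Ding et al. (2012) proved the blanket time conjecture of Winkler & Zuckerman (1996): visit frequencies are accurate after a constant multiple of the cover time. Visit frequencies, however, do not rule out false bottlenecks in the data. Just after the cover time, the trace of a walk is known to be Hamiltonian on random and pseudorandom graphs (Frieze et al., 2018; Chen & Wang, 2026), where expansion is available.

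In this work, we show that **the whole Laplacian is learned, up to a constant factor, almost as soon as every state has been seen**. In any reversible environment, $(1+\delta)\tau_{\rm cov}+O(t_{\rm hit})$ steps suffice (Theorem 1). We assume nothing about degrees, expansion or the stationary distribution. We then prove a matching converse (Proposition 1), accurate recovery of the representation at the threshold (Theorem 2), and an exact learning curve (Theorem 3).

## 2 Background

We review the setting and the facts about random walks that we use. The letters $c,C$ denote positive constants, universal unless stated otherwise.

**Reinforcement Learning.** A fixed policy induces a Markov chain $S_0,S_1,\dots$ with transition matrix $\mathbf P$ on $n\ge2$ states. We call this chain the environment. It starts at an arbitrary state $o$ and is never reset. We assume it is irreducible and reversible, with stationary distribution $\rho$, so the *conductances* $w_{xy}=\rho_x\mathbf P(x,y)$ are symmetric. Self-transitions are allowed. An *edge* is a pair $e=\{x,y\}$ with $x\ne y$ and $w_e>0$, and we write $\nabla_ef=f_x-f_y$.

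**Laplacian Representation.** The Laplacian $\mathbf L=\mathbf I-\mathbf P$ is self-adjoint in $L^2(\rho)$, with energy
$$\mathcal E(f)=\langle f,\mathbf Lf\rangle_\rho=\sum_e w_e(\nabla_ef)^2 .$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_n$. The first $d$ eigenvectors form the representation.

**The Empirical Graph Drawing Problem.** For a multigraph $X$ with $X_e$ copies of each edge, let $\mathcal E_X(f)=\sum_eX_e(\nabla_ef)^2$. Let $N_T$ count the edge traversals in the first $T$ steps, and let $V_T(x)$ count the steps taken from $x$. Averaging over the trajectory replaces $\mathcal E$ and $\rho$ by
$$\hat{\mathcal E}=\mathcal E_{N_T}/(2T),\qquad \hat\rho=V_T/T .$$
We write $\hat\lambda_i,\hat{\mathbf e}_i$ for the eigensystem of $\hat{\mathcal E}$ in $L^2(\hat\rho)$. This is what ALLO targets on these data.

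**Cover Times and the Gaussian Free Field.** Let $\tau_{\rm cov}$ be the first time at which all states have been visited. Let $t_{\rm cov}$ be its largest expectation over initial states, and let $t_{\rm hit}$ be the largest expected hitting time. The *Gaussian free field* $\eta$ has $\eta_o=0$ and density proportional to $e^{-\mathcal E(\eta)/2}$. The effective resistance
$$R(x,y)=\max_f\frac{(f_x-f_y)^2}{\mathcal E(f)}=\mathbb E(\eta_x-\eta_y)^2$$
equals the commute time between $x$ and $y$. We put
$$R=\max_{x,y}R(x,y),\qquad M=\mathbb E\max_x\eta_x,\qquad t_*=M^2/2 .$$
Then $t_{\rm hit}\le R\le2t_{\rm hit}$. Ding et al. (2012) proved that $cM^2\le t_{\rm cov}\le CM^2$. Gaussian concentration gives, for both $\eta$ and $-\eta$,
$$\mathbb P\big(|\max_x\eta_x-M|>u\big)\le2e^{-u^2/(2R)}.\tag{1}$$

Let $d_x=\mathcal E(\mathbf 1_x)=\rho_x-w_{xx}$, so that $R(x,y)\ge1/d_x$ for $y\neq x$. By Sudakov's inequality, the $j$-th smallest $d_x$ is at least $c\log j/M^2$. It is also at least $1/R$. Hence
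$$\sum_xe^{-sd_x}\le\sum_j j^{-2}e^{-s/(2R)}\le 2e^{-s/(2R)}\qquad\text{for }s\ge CM^2.\tag{2}$$

**Local Times.** Give each ordered pair $(x,y)$, including $x=y$, an independent Poisson process $Z_{xy}$ of rate $w_{xy}$. Run it on the time $\ell_x$ spent at $x$, and step to $y$ when it rings. The steps form the chain $\mathbf P$. We write $\ell(t),N(t),V(t),T(t)$ for the local times, edge counts, visit counts and number of steps at the moment when $\ell_o=t$.

The generalized second Ray–Knight theorem (Eisenbaum et al., 2000) states that, for $\eta$ independent of the walk,
$$\big(\ell_x(t)+\tfrac12\eta_x^2\big)_x\overset{\rm law}=\big(\tfrac12(\eta_x+\sqrt{2t})^2\big)_x.\tag{3}$$
Excursions from $o$ arrive at rate $\rho_o$. Their length has mean $1/\rho_o$ and second moment at most $(2t_{\rm hit}+1)/\rho_o$ (Aldous & Fill, 2002, Chapter 2). Therefore
$$\mathbb E\,T(t)=t,\qquad\operatorname{Var}T(t)\le3Rt.\tag{4}$$

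## 3 Faithful Trajectories and Planted Fields

**Faithfulness.** We call a pair $(\hat{\mathcal E},\hat\rho)$ *$K$-faithful* if
$$K^{-1}\mathcal E(f)\le\hat{\mathcal E}(f)\le K\mathcal E(f)\ \text{ for all }f,\qquad K^{-1}\rho_x\le\hat\rho_x\le K\rho_x\ \text{ for all }x.$$
This is spectral approximation in the sense used for graph sparsification (Spielman & Srivastava, 2011). It puts every eigenvalue within a factor $K^2$ of the truth, and every commute time within a factor $K$. Since it concerns all functions, it applies to the output of any function approximator. The hard part is the lower bound on the energy, so we define
$$m(X)=\min_{f\text{ nonconstant}}\mathcal E_X(f)/\mathcal E(f).$$

**From a Trajectory to Independent Edges.** For $a>0$, let $\varphi=a+\eta$. Given $\varphi$, let $X^a$ have independent multiplicities
$$X^a_e\sim\operatorname{Poisson}\big(w_e(\varphi_x\varphi_y)_+\big),\qquad e=\{x,y\}.$$
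We will show that $m(X^a)$ is close to $m(N(a^2/2))$. The cover time corresponds to $a=M$, where $\varphi$ becomes positive everywhere. Just above this level some intensities are very small, so an argument that loses a constant factor in the sampling rate cannot locate the threshold.

**Planting a Field.** We let the edge intensities depend on an auxiliary random field $\theta$, as in the coupling of Edwards & Sokal (1988). The field is known to stay in a bounded region. We choose the intensities so that, if the sampled edges give too little energy to some function, the posterior of $\theta$ is log-convex in that direction. The posterior then pushes $\theta$ out of the region, so such samples must be rare. No union bound over functions is needed.

**Units.** Multiplying $w$ and $\rho$ by $M^2$ leaves the trajectory unchanged. It divides $\eta$ by $M$, and it divides $R$ and all local times by $M^2$. A *normalized sequence* is a sequence of environments and initial states with $R/M^2\to0$, written in these units, so that $M=1$ and $R\to0$. Along it, "w.h.p." means with probability tending to one. We keep $t_*$ at its original value. By (4), for fixed $a$,
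$$T(a^2/2)/t_*\to a^2\quad\text{in probability}.\tag{5}$$

## 4 Theoretical results

We need to establish two things: 1) $m(X^a)$ is bounded below as soon as $a>M$, and 2) this bound passes to the trajectory. We begin with the elementary fact behind planting.

**Lemma 1.** *Let $q$ be a probability density on a Euclidean space or a torus, $A$ a measurable set and $v$ a vector. Suppose that $2q(\theta)\le q(\theta-v)+q(\theta+v)$ for all $\theta\in A$, and that $A$ contains at most $k$ consecutive terms of any progression with step $v$. Then $q(A^c)\ge1/(k+1)$.*

*Proof.* For $1\le j\le k$, let $A_j$ be the set of $\theta\notin A$ such that $\theta+v,\dots,\theta+jv\in A$ and $\theta+(j+1)v\notin A$. The sets $A_j+iv$, with $1\le i\le j$, partition $A$. For $\theta\in A_j$, convexity gives
$$\sum_{i=1}^jq(\theta+iv)\le\tfrac j2\big(q(\theta)+q(\theta+(j+1)v)\big).$$
The sets $A_j$ are disjoint subsets of $A^c$, and so are the sets $A_j+(j+1)v$. Integrating and summing over $j$ gives $q(A)\le k\,q(A^c)$. ∎

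Its first use concerns constant sampling rates. Bounds of this type are known by other methods (Rudelson, 1999; Lee, 2023). We give a proof because it is the model for Lemma 4.

**Lemma 2.** *Let $X_e\sim\operatorname{Poisson}(sw_e)$ be independent, and let $\varepsilon\in(0,1]$. The inequalities $(1-\varepsilon)s\mathcal E\le\mathcal E_X\le(1+\varepsilon)s\mathcal E$ fail with probability at most $6\,\mathbb P(\max_e|\nabla_e\eta|\ge\varepsilon\sqrt s/6)$.*

*Proof.* Fix $\sigma\in\{-1,1\}$. Call a multigraph $Y$ bad if $\sigma(\mathcal E_Y(f)-s\mathcal E(f))>\varepsilon s\mathcal E(f)$ for some $f$. Put $\theta=\eta\sqrt{2/(\varepsilon s)}$ and $g(u)=e^{\sigma u^2/2}$. Given $\theta$, sample independent $Y_e\sim\operatorname{Poisson}(sw_eg(\nabla_e\theta))$. By monotone coupling, $\mathbb P(X\text{ bad})\le\mathbb P(Y\text{ bad})$.

Given $Y$, the density of $\theta$ is proportional to $e^{-H}$, where
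$$H(\theta)=\tfrac{\varepsilon s}4\mathcal E(\theta)-\tfrac\sigma2\mathcal E_Y(\theta)+s\sum_ew_eg(\nabla_e\theta).$$
For $|u|\le\sqrt\varepsilon/2$ we have $g''(u)\le\sigma+2u^2\le\sigma+\varepsilon/2$. If $Y$ is bad, choose a witness $v$ with $v_o=0$ and $\max_e|\nabla_ev|=\sqrt\varepsilon/4$. Then $H$ is concave in direction $v$ wherever $\max_e|\nabla_e\theta|\le\sqrt\varepsilon/2$.

Lemma 1 therefore applies to $A=\{\max_e|\nabla_e\theta|<\sqrt\varepsilon/4\}$ with $k=2$. It gives $\mathbb P(Y\text{ bad})\le3\,\mathbb P(\theta\notin A)$. Summing over $\sigma$ finishes the proof. ∎

To reach the threshold, we will plant the argument of the complex field $\Phi=a+\eta+\mathrm i\zeta$, where $\zeta$ is an independent copy of $\eta$. Convexity will fail on edges whose endpoints form a nearly right or an obtuse angle. The next lemma shows that these edges have little conductance. For $\delta\in(0,1)$ and $b=\delta/20$, define
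$$\mathcal K=\{\operatorname{Re}\Phi_x\ge\delta/2\text{ and }|\Phi_x|\le5\text{ for all }x\},\qquad F=\{e=\{x,y\}:\operatorname{Re}(\Phi_x\overline{\Phi_y})\le b^2\},$$
and let $w(F)=\sum_{e\in F}w_e$.

**Lemma 3.** *For any connected network and any $a>0$, $\ \mathbb E[w(F)\mathbf 1_{\mathcal K}]\le C\delta^{-6}R$.*

*Proof.* Fix $e=\{x,y\}$, write $R_e=R(x,y)$, and let $G$ be the covariance of $\eta$. Define
$$h_e(z)=\frac{G(z,x)-G(z,y)}{R_e},\qquad D=\Phi_x-\Phi_y,\qquad\Psi=\Phi-Dh_e .$$
Then $D$ is a centered planar Gaussian with variance $R_e$ per coordinate, and it is independent of $\Psi$. The function $h_e$ is harmonic off $\{x,y\}$ and vanishes at $o$. By the maximum principle, $\chi:=h_e(x)\in[0,1]$ and $h_e(y)=\chi-1$. Exchanging $x$ and $y$ if necessary, we assume $\chi\ge1/2$. With $\mu=\Psi_x=\Psi_y$,
$$\Phi_x=\mu+\chi D,\qquad\Phi_y=\mu-(1-\chi)D.$$

Condition on $\Psi$. We may assume that $\Psi+D_0h_e$ satisfies $\mathcal K$ for some $D_0$, since otherwise this $\Psi$ contributes nothing. Then $|D_0|\le10$. Also $10b\le|\mu|\le5$, because $\mu$ is a convex combination of the two endpoint values.

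We have $\operatorname{Re}(\Phi_x\overline{\Phi_y})=|\mu+(\chi-\tfrac12)D|^2-|D|^2/4$. So $e\in F$ implies $|\mu|\le\chi|D|+b$, and
$$\mathbb P(e\in F\mid\Psi)\le\exp\Big(-\frac{(|\mu|-b)^2}{2\chi^2R_e}\Big).$$
We compare this event with the disc
$$B=\Big\{D:\ \big|\chi D+(|\mu|-3b)\mu/|\mu|\big|\le b\Big\}.$$
Its area is at least $\pi b^2$, and on it $\chi|D|\le|\mu|-2b$. With $u=b^2/(2R_e)$, this gives
$$\mathbb P(D\in B\mid\Psi)\ge u\exp\Big(-\frac{(|\mu|-2b)^2}{2\chi^2R_e}\Big)\ge ue^u\,\mathbb P(e\in F\mid\Psi)\ge u^2\,\mathbb P(e\in F\mid\Psi).$$

Let $z=z(\Phi)$ be a minimizer of $\operatorname{Re}\Phi$. If $D\in B$, then $|D|\le10$ and $\operatorname{Re}\Phi_z\le|\Phi_x|\le4b=\delta/5$. Replacing $D$ by $D_0$ raises the real part at $z$ to at least $\delta/2$. Thus $20|h_e(z)|\ge3\delta/10$, and so $|h_e(z)|\ge\delta/70$. Averaging over $\Psi$,
$$\mathbb P(\mathcal K,\ e\in F)\le u^{-2}\,\mathbb P\big(|h_e(z)|\ge\delta/70\big)\le C\delta^{-6}\,\mathbb E\big(G(z,x)-G(z,y)\big)^2 .$$
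The state $z$ does not depend on $e$. Multiply by $w_e$, sum over $e$, and use $\mathcal E(G(z,\cdot))=G(z,z)\le R$. ∎

We can now prove the first point.

**Lemma 4.** *Fix $\delta\in(0,1)$ and $a=1+\delta$. Along any normalized sequence, $m(X^a)\ge c\delta^{10}$ w.h.p.*

*Proof.* By (1), $\mathcal K$ holds w.h.p. By Lemma 3, so does $\mathcal A=\mathcal K\cap\{w(F)\le1\}$.

Put $\kappa=b^2/75$. Fix a smooth nondecreasing function $\psi$ with $\psi(s)=1/2$ for $s\le0$ and $\psi(s)=s$ for $s\ge1$. Let
$$g(u)=\kappa\,\psi\big(((1+\kappa)\cos u-\kappa)/\kappa\big).$$
Then $0<g\le1$, and both $|g''|$ and $|(\log g)''|$ are at most $B_0=C\kappa^{-2}$. Whenever $\cos u\ge2\kappa$,
$$g(u)-\cos u=\kappa(\cos u-1).\tag{6}$$

Write $\Phi_x=r_xe^{\mathrm i\theta_x}$, with $\theta_o=0$. Given $\Phi$, sample independent $Y_e\sim\operatorname{Poisson}(w_er_xr_yg(\nabla_e\theta))$. Given $(r,Y)$, the density of $\theta$ on the torus is proportional to $e^{-H}$, where
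$$H(\theta)=-\sum_eY_e\log g(\nabla_e\theta)+\sum_ew_er_xr_y\big(g(\nabla_e\theta)-\cos\nabla_e\theta\big).$$

Let $c_0=\kappa^2\delta^2/(4B_0)$, which is of order $\delta^{10}$. Suppose $m(Y)<c_0$, and choose a minimizer $v=v(Y)$ with $v_o=0$ and $\|v\|_\infty=\kappa/2$. Let $A$ be the set of $\theta$ for which $re^{\mathrm i\theta}$ satisfies $\mathcal A$.

Take $\theta\in A$, with its edge set $F$. For $e\notin F$ we have $\cos\nabla_e\theta>b^2/25=3\kappa$. This cosine therefore stays above $2\kappa$ on the segment $\theta+sv$, $|s|\le1$. On that segment, (6) and the bounds $\delta/2\le r\le5$ give
$$\frac{d^2}{ds^2}H(\theta+sv)\le B_0\,\mathcal E_Y(v)-\frac{\kappa^2\delta^2}2\mathcal E(v)+(25B_0+26)\sum_{e\in F}w_e(\nabla_ev)^2 .$$
The last sum is at most $w(F)R\,\mathcal E(v)\le R\,\mathcal E(v)$. So the right side is negative once $R$ is small, and $e^{-H}$ is convex on the segment.

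On $A$, all angles lie in $(-\pi/2,\pi/2)$. Hence $A$ contains at most $k=\lceil2\pi/\kappa\rceil+1$ consecutive terms of a progression with step $v$. Lemma 1 yields
$$\mathbb P(m(Y)<c_0)\le(k+1)\,\mathbb P(\mathcal A^c)\to0 .$$

It remains to remove $\zeta$. On $\mathcal K$ we have $r_xr_y\le\varphi_x\varphi_y+5(|\zeta_x|+|\zeta_y|)$. Given $\zeta$, sample independent $Q_e\sim\operatorname{Poisson}(5w_e(|\zeta_x|+|\zeta_y|))$, independently of $(\eta,X^a)$. Monotone coupling shows that $m(X^a+Q)\ge c_0$ w.h.p.

Let $f$ attain $m(X^a)$, with $\mathcal E(f)=1$. It is independent of $Q$, so $\mathbb E\,\mathcal E_Q(f)\le10\sqrt R\to0$. Thus $m(X^a)\ge m(X^a+Q)-\mathcal E_Q(f)\ge c_0/2$ w.h.p. ∎

The second point rests on the known relation between walks, free fields and random currents (Lupu, 2016; Lupu & Werner, 2016; Lupu et al., 2019). The additional step is to remove the parity constraint of the current with a random spanning tree (see Appendix A.1).

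**Lemma 5.** *Fix $a>0$ and a normalized sequence.*

*(i) If $a<1$, then w.h.p. some state is unvisited at local time $a^2/2$.*

*(ii) If $m(X^a)$ is bounded below by a positive constant w.h.p., there is a coupling in which $m(N(a^2/2))-m(X^a)\to0$ in probability.*

Together, these lemmas give our main result.

**Theorem 1.** *Let $\delta,p\in(0,1)$ and $K=C\delta^{-12}$. There is a constant $C_{\delta,p}$ with the following property. In every reversible environment and from every initial state, with probability at least $1-p$, the data are $K$-faithful at all times*
$$T\ge(1+\delta)\min\{\tau_{\rm cov},t_{\rm cov}\}+C_{\delta,p}\,t_{\rm hit}.$$

*Proof Sketch.* Appendix A.2 has the full argument. Lemma 2 and (3) give faithfulness after $C(M^2+R\log(2/p))$ steps. This settles the case where $R$ is comparable to $M^2$. Otherwise, Lemmas 4 and 5(ii) bound the energy from below just after time $t_*$, and Lemma 5(i) shows that the walk does not cover appreciably before $t_*$. ∎

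The last term is negligible when $t_{\rm hit}=o(t_{\rm cov})$. This is the condition under which Aldous (1991) proved that the cover time concentrates. It holds for square grids, hypercubes and bounded-degree expanders. Under it, no estimator improves on the leading constant (see Appendix A.3).

**Proposition 1.** *Fix $K\ge1$, $\delta\in(0,1)$ and a sequence of environments with $t_{\rm hit}=o(t_{\rm cov})$. Each belongs to a family of reversible environments, all with cover time $(1+o(1))t_{\rm cov}$ and hitting time $O(t_{\rm hit})$, such that the following holds. Any estimator that observes $(1-\delta)t_{\rm cov}$ steps returns a $K$-faithful pair with probability $o(1)$ in some member of the family.*

Faithfulness excludes spurious small eigenvalues. For the representation itself, this improves the constant factor to a small error (see Appendix A.4). We set $\lambda_{n+1}=\infty$.

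**Theorem 2.** *Let $\delta,p,K$ be as in Theorem 1, and fix $T\ge(1+\delta)t_{\rm cov}+C_{\delta,p}t_{\rm hit}$. Let $k\ge d\ge2$ satisfy $\lambda_{k+1}\ge4K^2\lambda_d$, and put $\varepsilon=C'_{\delta,p}\sqrt{k\,t_{\rm hit}/T}$. With probability at least $1-2p$, for all $2\le i\le d$ and $\gamma\in(0,1)$,*
$$\Big|\frac{\hat\lambda_i}{\lambda_i}-1\Big|\le\varepsilon,\qquad\sum_{j:\ |\lambda_j-\hat\lambda_i|\ge\gamma\max(\lambda_j,\hat\lambda_i)}\langle\hat{\mathbf e}_i,\mathbf e_j\rangle_\rho^2\le\frac{\varepsilon^2}{\gamma^2},$$
*where $\|\hat{\mathbf e}_i\|_\rho=1$.*

Thus, if $k\,t_{\rm hit}=o(t_{\rm cov})$, the relative eigenvalue errors vanish at time $(1+\delta)t_{\rm cov}$. Each learned eigenvector also lies asymptotically in the span of the true eigenvectors with nearly the same eigenvalue. These are the two notions of accuracy that Gomez et al. (2024) measure.

Finally, the agent does not need to know $t_{\rm hit}$. It needs only $n$, in order to recognize $\tau_{\rm cov}$. Let $\hat R_T$ be the largest effective resistance in the multigraph $N_T$.

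**Corollary 1.** *For $\delta,p\in(0,1)$ there is $r_{\delta,p}>0$ with the following property. Stop at the first $T\ge(1+\delta)\tau_{\rm cov}$ such that $\hat R_T\le r_{\delta,p}$. In every reversible environment, with probability at least $1-2p$, this rule stops by time $(1+\delta)\tau_{\rm cov}+C''_{\delta,p}t_{\rm hit}$, and the data are then $C\delta^{-12}$-faithful.*

The proof is in Appendix A.5.

## 5 Grid environments

A grid environment is a connected set of $n$ cells of $\mathbb Z^2$. The agent chooses one of four directions uniformly and stays in place when it meets a wall.

**The Learning Curve.** Let $R_{\rm loc}$ be the largest commute time between adjacent states. Every grid environment has $w_e=1/(4n)$, so $R_{\rm loc}\le4n$. Since it is planar with bounded degree, it also has $t_{\rm cov}\ge cn\log^2n$ (Jonasson & Schramm, 2000). The second hypothesis below is therefore automatic for grids as $n\to\infty$.

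**Theorem 3.** *Consider reversible environments with $t_{\rm hit}=o(t_{\rm cov})$ and $R_{\rm loc}\log n=o(t_{\rm cov})$. If $T/t_{\rm cov}\to\alpha\in(1,\infty)$, then, in probability,*
$$\min_{f\text{ nonconstant}}\frac{\hat{\mathcal E}(f)}{\mathcal E(f)}\to\Big(1-\frac1{\sqrt\alpha}\Big)^2 .$$

*Proof.* Since $t_{\rm cov}\le CM^2$, the sequence can be normalized, and then $\mathbb E\max_e|\nabla_e\eta|\le C\sqrt{R_{\rm loc}\log n}\to0$. Fix $a>1$ and a small $\varepsilon>0$. By (1), $\varphi\ge a-1-\varepsilon$ w.h.p. Monotone coupling and Lemma 2 give $m(X^a)\ge(1-\varepsilon)(a-1-\varepsilon)^2$ w.h.p.

Conversely, let $x$ minimize $\varphi$. At $x$ and all its neighbors, $\varphi=a-1+o(1)$ in probability. Given $\varphi$, the variable $\mathcal E_{X^a}(\mathbf 1_x)$ is Poisson with mean $((a-1)^2+o(1))d_x$, and $d_x\ge1/R\to\infty$.

Hence $m(X^a)\to(a-1)^2$, and Lemma 5(ii) gives the same limit for $m(N(a^2/2))$. Now use (5), monotonicity in time, and $t_{\rm cov}/t_*\to1$, which is proved in Appendix A.2. In the original units the limit is $(a-1)^2/a^2$ with $a=\sqrt\alpha$. ∎

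This is the law of Bai & Yin (1993) for the smallest eigenvalue of a sample covariance matrix, with the cover time in place of the dimension. Abe (2015) obtained the corresponding law for the smallest local time on the two-dimensional torus. Theorem 3 shows that the factor $K$ in Theorem 1 must be at least $4/\delta^2$.

**Eigenvector and Eigenvalue Accuracy.** On a square grid, $t_{\rm hit}\asymp n\log n$, $t_{\rm cov}\asymp n\log^2n$, and $\lambda_j\asymp j/n$ for $j\ge2$. Theorem 2 applies with $k=O(K^2d)$. At time $(1+\delta)t_{\rm cov}$ it gives $\varepsilon=O_{\delta,p}(\sqrt{d/\log n})$.

## 6 Conclusion

We showed that a single trajectory becomes a spectral approximation of a reversible environment at the cover time, up to a factor $1+\delta$ and a multiple of the hitting time. An agent can recognize this moment without access to the true Laplacian. Combined with an objective that recovers the empirical eigensystem, this gives a guarantee in unknown environments.

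Our results concern the data, and they do not address the convergence of neural network training. The converse concerns the whole Laplacian, so a few eigenvectors may be learnable earlier. Reversibility cannot simply be dropped. On a lazy directed cycle, $t_{\rm cov}$ and $t_{\rm hit}$ have order $n$, yet some state receives order $\log n$ visits in the first lap. We leave open whether $K=O(\delta^{-2})$ in general, and whether the curve of Theorem 3 is a lower bound without the hypothesis on $R_{\rm loc}$.

## A Additional theoretical derivations

### A.1 Proof of Lemma 5

For $a\ge0$ and given $\varphi=a+\eta$, let $U$ have independent $\operatorname{Poisson}(2w_e(\varphi_x\varphi_y)_+)$ labelled copies of each edge. Let $\Gamma^a$ be uniform among the subgraphs of $U$ in which all degrees are even (cf. Grimmett & Janson, 2009). We first verify the known identity
$$\Gamma^a\overset{\rm law}=N(a^2/2)+\Gamma^0,\tag{7}$$
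where the two summands are independent.

**The Generating Function of $\Gamma^a$.** Condition on $|\varphi|$ and put $\beta_e=w_e|\varphi_x\varphi_y|$. The signs $\sigma$ of $\varphi$, with $\sigma_o=1$, have weight $\exp\sum_e\beta_e\sigma_x\sigma_y$. So $(\sigma,U)$ has weight proportional to $\prod_e(2\beta_e)^{U_e}/U_e!$ when $\sigma$ is constant on the components of $U$, and zero otherwise.

If $U$ has $j$ components and $|U|$ edges, it admits $2^{j-1}$ such sign vectors and $2^{|U|-n+j}$ even subgraphs. Each pair of $U$ and an even subgraph thus has weight proportional to $\prod_e\beta_e^{U_e}/U_e!$. Summing over the unused copies, the multiplicities of $\Gamma^a$ have weight $\prod_e\beta_e^{\Gamma_e}/\Gamma_e!$, restricted to even multigraphs.

The total of these weights is $2^{1-n}\sum_\sigma\exp\sum_e\beta_e\sigma_x\sigma_y$. Taking the ratio of the totals for $(s_e\beta_e)$ and $(\beta_e)$, with $s_e\in[0,1]$, and averaging over $|\varphi|$ gives
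$$\mathbb E\prod_es_e^{\Gamma^a_e}=\mathbb E\exp\sum_ew_e(s_e-1)\varphi_x\varphi_y=c(s)\exp\Big(-\frac{a^2}2\min_{h_o=1}\mathcal Q(h)\Big).$$
Here $\mathcal Q(h)=\sum_ew_e(h_x^2+h_y^2-2s_eh_xh_y)$. The last step completes the square, and $c(s)$ does not depend on $a$.

**The Generating Function of the Walk.** The minimizer solves $d_yh_y=\sum_{z\ne y}w_{yz}s_{yz}h_z$ for $y\ne o$. Hence $h_y$ is the expected product of the $s_e$ along the walk from $y$ until it hits $o$. Also $\mathcal Q(h)=\sum_{y\ne o}w_{oy}(1-s_{oy}h_y)$. Excursions from $o$ form a Poisson process, so $\mathbb E\prod_es_e^{N_e(t)}=e^{-t\mathcal Q(h)}$. This proves (7).

**Part (i).** If all states are visited, then $N(a^2/2)$ is connected. By (7), this is at most as likely as $U$ being connected, which forces $\varphi>0$ everywhere. For $a<1$, that probability tends to zero by (1).

**Part (ii).** Given $U$, choose a uniform spanning tree of each component, independently of $\Gamma^a$ and $\varphi$. Call their union $\mathcal T$. Form $X$ from $\Gamma^a$ by deciding afresh, with fair coins, whether each edge of $\mathcal T$ is present.

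For each fixed $\mathcal T$, restriction is a bijection from the even subgraphs of $U$ to the subsets of $U\setminus\mathcal T$. So, given $(\varphi,U,\mathcal T)$, the multigraph $X$ is a uniform subset of $U$. Thus $X$ has the law of $X^a$, and it is independent of $\mathcal T$ given $U$.

W.h.p., $c\mathcal E\le\mathcal E_U\le C\mathcal E$, with constants that are fixed along the sequence. The lower bound holds because $U\ge X$. The upper bound follows from $|\varphi|\le a+2$, monotone coupling, and Lemma 2 with $\varepsilon=1$ and a large constant $s$.

On this event, all effective resistances in $U$ are at most $R/c$. By Kirchhoff's formula, each edge of $U$ then lies in $\mathcal T$ with probability at most $R/c$. Let $f$, with $\mathcal E(f)=1$, attain either $m(X)$ or $m(\Gamma^a)$. In both cases $f$ is independent of $\mathcal T$ given $U$. Therefore
$$|\mathcal E_X(f)-\mathcal E_{\Gamma^a}(f)|\le\mathcal E_{\mathcal T}(f),\qquad\mathbb E[\mathcal E_{\mathcal T}(f)\mid U,f]\le CR/c\to0 .$$
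Using both choices of $f$ gives $m(X)-m(\Gamma^a)\to0$ in probability.

Finally, write $N=N(a^2/2)$, and let $f$ attain $m(N)$ with $\mathcal E(f)=1$. It is independent of $\Gamma^0$, and $\mathbb E\,\Gamma^0_e\le2w_eR$. So $0\le m(N+\Gamma^0)-m(N)\le\mathcal E_{\Gamma^0}(f)$, whose mean is at most $2R\to0$. Joining the two couplings through (7) proves (ii). ∎

### A.2 Proof of Theorem 1

**A Bound with an Unspecified Constant.** We first show, in the original units, that with probability at least $1-p$,
$$\text{the data are 18-faithful for all }T\ge C\big(M^2+R\log(2/p)\big).\tag{8}$$
Let $t\ge CM^2$. Outside an event of probability $Ce^{-ct/R}$, the following statements hold.

- By (3) and (1), every $\ell_x(t)$ lies in $[t/2,3t/2]$.
- For $s=t/2$ and $s=3t/2$, the multigraph with multiplicities $Z_{xy}(s)+Z_{yx}(s)$ has energy between $s\mathcal E$ and $3s\mathcal E$. This follows from Lemma 2 and (1).
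- For the same values of $s$ and every $x$, $\sum_yZ_{xy}(s)\in[s\rho_x/2,3s\rho_x/2]$. This follows from the Poisson Chernoff bound, $\rho_x\ge d_x$ and (2).

The processes $Z_{xy}$ are nondecreasing. So $\mathcal E_{N(t)}(f)/(2\mathcal E(f))$, $V_x(t)/\rho_x$ and $T(t)$ all lie in $[t/4,9t/4]$. Apply this at $t=2^jt_0$ for all $j\ge0$, with $t_0=C(M^2+R\log(2/p))$. The failure probabilities sum to at most $p$. Between the times $T(t)$ and $T(2t)$, all three quantities lie in $[t/4,9t/2]$. This proves (8).

**Normalized Sequences.** Put $a=1+\delta$ and $t=a^2/2$. Lemmas 4 and 5(ii) give $\mathcal E_{N(t)}\ge c\delta^{10}\mathcal E$ w.h.p.

We next bound the visit counts. By (1), the right side of (3) is at least $\delta^2/8$ everywhere w.h.p. At a minimizer $x$ of $\ell(t)$, the independent term $\eta_x^2$ has mean at most $R\to0$. So $\min_x\ell_x(t)\ge\delta^2/16$ w.h.p. Let $C_1$ be a large universal constant, and consider two kinds of states.

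- Suppose $w_{xx}\le C_1\delta^{-2}d_x$. The walk is closed at local time $t$, so
$$V_x(t)\ge\tfrac12\mathcal E_{N(t)}(\mathbf 1_x)\ge c\delta^{10}d_x\ge c'\delta^{12}\rho_x.$$
- Otherwise, $Z_{xx}(\delta^2/16)<\delta^2w_{xx}/32$ has probability at most $e^{-\delta^2w_{xx}/128}\le e^{-C_1d_x/128}$. By (2), w.h.p. this happens for no such $x$. Then $V_x(t)\ge\delta^2\rho_x/64$.

By (5), $T(t)\le(1+4\delta)t_*$ w.h.p. By (8), applied with $\log(2/p)=M^2/R$, the data are w.h.p. 18-faithful from a time $T_0=Ct_*$ onward. For $(1+4\delta)t_*\le T\le T_0$, the counts lie between those at $T(t)$ and those at $T_0$. Hence w.h.p. the data are $C\delta^{-12}$-faithful for all $T\ge(1+4\delta)t_*$.

In particular, $\tau_{\rm cov}\le(1+4\delta+o(1))t_*$ w.h.p. This is uniform in the initial state, since the sequence of initial states was arbitrary. Restarting after each unsuccessful attempt gives the same bound for $t_{\rm cov}$. Lemma 5(i) and (5) give the matching lower bounds. As $\delta$ is arbitrary, along every normalized sequence
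$$\tau_{\rm cov}/t_*\to1\ \text{ in probability},\qquad t_{\rm cov}/t_*\to1.\tag{9}$$
This recovers the asymptotics of Ding et al. (2012) and Zhai (2018).

**All Environments.** Apply the preceding step with $\delta/8$ in place of $\delta$. By (9), along every normalized sequence the data are w.h.p. $K$-faithful for all $T\ge(1+\delta)\min\{\tau_{\rm cov},t_{\rm cov}\}$.

It follows that there is $r_0=r_0(\delta,p)>0$ such that this event has probability at least $1-p$ whenever $R\le r_0M^2$. Otherwise, the counterexamples would form a normalized sequence. If instead $R>r_0M^2$, then $M^2\le2t_{\rm hit}/r_0$, and (8) proves the theorem. ∎

### A.3 Proof of Proposition 1

Let $u$ be the number of states unvisited after $(1-\delta)t_{\rm cov}$ steps. Then $u\to\infty$ in probability. Indeed, if $u\le j$ with probability at least $c$, the walk covers within $2jt_{\rm hit}$ further steps with probability at least $c/2$. This would contradict (9). Choose $q\to0$ so slowly that $\mathbb E(1-q)^u\to0$.

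Put $J=4K^2$. For a set $A$ of states, define $\mathbf P_A$ as follows. From $x\in A$, it follows $\mathbf P$ with probability $1/J$ and otherwise stays in place. From other states it follows $\mathbf P$. With $W=1+(J-1)\rho(A)$, this chain has conductances $w_e/W$ and stationary distribution $\rho\,(1+(J-1)\mathbf 1_A)/W$.

The family consists of the chains with $\rho(A)\le\sqrt q$. Their values of $M^2$ and $R$ are the original ones multiplied by $W=1+o(1)$. So (9) gives the claims about their cover and hitting times.

For such a chain, a $K$-faithful estimate determines $A$, since $\hat\rho_x/\rho_x\ge2K$ on $A$ and $\hat\rho_x/\rho_x\le K$ elsewhere. Now put each state in $A$ independently with probability $q$. The resulting chain belongs to the family with probability at least $1-\sqrt q$.

The chain $\mathbf P_A$ is a delayed copy of $\mathbf P$, so its number of unvisited states stochastically dominates $u$. The likelihood of the trajectory does not involve the rows of those states. Their memberships in $A$ therefore remain independent given the data. Any estimator identifies $A$ with probability at most $\mathbb E(1-q)^u\to0$, which proves the claim. ∎

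### A.4 Proof of Theorem 2

**Visit Counts.** Fix $x$, and let $h_y$ be the expected hitting time of $x$ from $y$. Then $\mathbf Lh=1-\mathbf 1_x/\rho_x$ and $\mathcal E(h)=\langle h,1\rangle_\rho\le t_{\rm hit}$. Moreover,
$$T-V_T(x)/\rho_x=h(S_0)-h(S_T)+\sum_{t<T}\big(h(S_{t+1})-\mathbf Ph(S_t)\big).$$
Taking expectations gives $\mathbb E\,V_T(x)\le\rho_x(T+t_{\rm hit})$. Hence, for every fixed $f$,
$$\mathbb E\,\mathcal E_{N_T}(f)\le2(T+t_{\rm hit})\,\mathcal E(f).\tag{10}$$
The martingale in the previous display has variance at most $\mathbb E\,\mathcal E_{N_T}(h)$. So $\mathbb E(\hat\rho_x/\rho_x-1)^2\le10\,t_{\rm hit}/T$ for $T\ge t_{\rm hit}$.

**One Fixed Function Against All Others.** For fixed $f$, the bilinear forms satisfy
$$\hat{\mathcal E}(f,g)-\mathcal E(f,g)=\tfrac12\sum_{x,y}w_{xy}\Big(\frac{\hat\rho_x}{\rho_x}-1\Big)(f_x-f_y)(g_x-g_y)+\frac{\xi(g)}{2T}.$$
Here $\xi(g)$ sums the products $(f(S_{t+1})-f(S_t))(g(S_{t+1})-g(S_t))$, each centered by its conditional mean given $S_t$.

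We view $\xi$ as a martingale in the Hilbert space dual to the norm $\sqrt{\mathcal E}$. The functional $g\mapsto g_x-g_y$ has squared norm at most $R$, so $\mathbb E\|\xi\|^2\le R\,\mathbb E\,\mathcal E_{N_T}(f)$. We bound the first sum by Cauchy–Schwarz. Together with (10), this gives
$$\mathbb E\sup_{\mathcal E(g)\le1}|\hat{\mathcal E}(f,g)-\mathcal E(f,g)|^2\le\frac{Ct_{\rm hit}}T\mathcal E(f).$$
Writing $\|\cdot\|$ for the norm of $L^2(\rho)$, we also have
$$\mathbb E\sup_{\|g\|\le1}|\langle f,g\rangle_{\hat\rho}-\langle f,g\rangle_\rho|^2=\mathbb E\|f(\hat\rho/\rho-1)\|^2\le\frac{Ct_{\rm hit}}T\|f\|^2.$$

Sum these bounds over the eigenbasis of $\mathcal V=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$, normalized in the respective norms, and apply Markov's inequality. Put $\varepsilon_0=C\sqrt{k\,t_{\rm hit}/(pT)}$. With probability at least $1-p$, for all $f\in\mathcal V$ and all $g$,
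$$|\hat{\mathcal E}(f,g)-\mathcal E(f,g)|\le\varepsilon_0\sqrt{\mathcal E(f)\mathcal E(g)},\qquad|\langle f,g\rangle_{\hat\rho}-\langle f,g\rangle_\rho|\le\varepsilon_0\|f\|\|g\|.\tag{11}$$
Assume (11) and $K$-faithfulness. We may also assume $\varepsilon_0\le1/(4K)$, since otherwise the theorem follows from faithfulness by enlarging $C'_{\delta,p}$.

**Eigenvalues.** Write $u=f+g$ with $f\in\mathcal V$ and $g\perp\mathcal V$. Then
$$\hat{\mathcal E}(u)\ge(1-2\varepsilon_0)\mathcal E(f)+\frac{\mathcal E(g)}{2K},\qquad\|u\|_{\hat\rho}^2\le(1+2\varepsilon_0)\|f\|^2+2K\|g\|^2 .$$
The forms on the right are diagonal in the true eigenbasis, and $\lambda_{k+1}/(4K^2)\ge\lambda_d$. The min–max principle gives the lower bound below, and testing on $\mathcal V$ gives the upper bound:
$$\frac{1-2\varepsilon_0}{1+2\varepsilon_0}\lambda_i\le\hat\lambda_i\le\frac{1+\varepsilon_0}{1-\varepsilon_0}\lambda_i\qquad(i\le d).$$

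**Eigenvectors.** Let $u=\hat{\mathbf e}_i=f+g$, $\nu=\hat\lambda_i$ and $\Lambda=\lambda_{k+1}$. We have $\nu\le2\lambda_d\le\Lambda/(2K^2)$ and $\mathcal E(u)\le K^2\nu$. If $k=n$, then $g=0$. Otherwise, testing the empirical eigenvalue equation against $g$ gives
$$\mathcal E(g)/K\le\varepsilon_0\sqrt{\mathcal E(f)\mathcal E(g)}+\nu\varepsilon_0\|g\|+\nu K\|g\|^2 .$$
Since $\|g\|^2\le\mathcal E(g)/\Lambda$, the last term is at most $\mathcal E(g)/(2K)$. The other two sum to at most $2\varepsilon_0\sqrt{\Lambda\mathcal E(g)}$. Hence $\|g\|\le4K\varepsilon_0$.

Now let $I=\{j\le k:|\lambda_j-\nu|\ge\gamma\max(\lambda_j,\nu)\}$, and define
$$f'=\sum_{j\in I}\operatorname{sign}(\lambda_j-\nu)\langle u,\mathbf e_j\rangle_\rho\,\mathbf e_j,\qquad s^2=\max\{\mathcal E(f'),\nu\|f'\|^2\}.$$
Testing against $f'$ and using (11),
$$\gamma s^2\le\mathcal E(u,f')-\nu\langle u,f'\rangle_\rho\le\varepsilon_0(K+1)\sqrt\nu\,s .$$
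Thus $\|f'\|\le2K\varepsilon_0/\gamma$. The sum in the theorem is at most $\|f'\|^2+\|g\|^2\le20K^2\varepsilon_0^2/\gamma^2$. ∎

### A.5 Proof of Corollary 1

Apply Theorem 1 with $\delta/3$, and put $T_1=\lceil3C_{\delta/3,p}\,t_{\rm hit}/\delta\rceil$. Let $f$ attain the largest resistance $R$. By (10) and Markov's inequality, with probability at least $1-p$,
$$\hat R_{T_1}\ge\frac{pR}{2(T_1+t_{\rm hit})}.$$
The right side is bounded below in terms of $\delta$ and $p$ alone. Choose $r_{\delta,p}$ smaller than this bound. Since $\hat R_T$ is nonincreasing, the rule then stops at a time $T\ge\max\{T_1,(1+\delta)\tau_{\rm cov}\}$. Consequently,
$$T\ge(1-\tfrac\delta3)(1+\delta)\tau_{\rm cov}+\tfrac\delta3T_1\ge(1+\tfrac\delta3)\tau_{\rm cov}+C_{\delta/3,p}\,t_{\rm hit},$$
and the data are faithful on the event of Theorem 1.

On that event, $\hat R_T\le KR/(2T)\le Kt_{\rm hit}/T$ at all times covered by the theorem. This is at most $r_{\delta,p}$ once $T\ge Kt_{\rm hit}/r_{\delta,p}$, which gives the bound on the stopping time. ∎
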